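# A Short Proof of the Exact Reconstruction Condition for Block Multipath Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Zhang showed that block multipath matching pursuit (BMMP), run for $K$ iterations with $L$ branches per candidate and no pruning, reconstructs every block $K$-sparse signal from noiseless measurements if $\delta_{K+L}<\sqrt{L/(K+L)}$. We derive this theorem from a lemma whose proof is a single chain of four inequalities. The lemma covers both the tree search and the final choice of the candidate with least residual. We also treat noisy measurements. Under the same bound on $\delta_{K+L}$ and Zhou and Zhang's lower bound on the nonzero blocks (taken strict if $\delta_{K+L}=0$), the index set returned by BMMP contains the true block support.

**Keywords.** Block multipath matching pursuit (BMMP), Orthogonal matching pursuit (OMP), Compressed sensing (CS), Restricted isometry property (RIP)

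## 1. Introduction

Compressed sensing (CS) seeks a sparse vector $\mathbf x\in\mathbb R^N$ from the measurements

$$\mathbf y=\Phi\mathbf x,\tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ usually has far fewer rows than columns. Orthogonal matching pursuit (OMP) builds the support of $\mathbf x$ one index at a time. Multipath matching pursuit (MMP) [1] follows $L$ indices at each step and so grows a tree of candidates. Zhou and Zhang [2] introduced its block version, BMMP. Their main theorem gives exact reconstruction of block $K$-sparse signals from Eq.(1) when the block restricted isometry constant satisfies $\delta_{K+L}<\sqrt{L/(K+L)}$.

This threshold goes back to Mo [3], who obtained it for OMP. Wen et al. [4] extended it to block OMP, and Chen and Ge [5] to the selection of several blocks per iteration. The MMP case is due to Li, Wang and Yuan [6] (see [2, Remark 2]; we have not examined the proof in [6]). The proofs in [2–5] all use Mo's device. One adds a test vector to the signal, expands a difference of two squared norms, and tunes a parameter of the form $(\sqrt{\theta+1}-1)/\sqrt\theta$ so that the cross term matches the selection rule. Li and Wen [7] use a variant in which the parameter is left free and optimized afterwards.

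Our proof needs no test vector, parameter or expansion. The correlation vector $\Phi'\Phi\mathbf u$ is close to $\mathbf u$ on any $K+L$ blocks containing the support of $\mathbf u$. A wrong selection would make the two vectors too far apart. The ingredients are standard. Davenport and Wakin [8] already compared the correlation vector with the signal, though with a weaker threshold. Our chain of inequalities is a weighted form of a step in Foucart's analysis of hard thresholding pursuit [9]. The observation here is that this step gives the sharp threshold directly. We also justify the last line of the algorithm, where the candidate with least residual is returned, which the proofs in [2] do not discuss.

Sections 2 and 3 fix the notation and recall the algorithm. Section 4 contains the proofs, first without noise and then with noise. Section 5 gives an example at the threshold, and Section 6 concludes.

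## 2. Notation

Vectors in $\mathbb R^N$ are divided into $D=N/d$ blocks of length $d$, and the columns of $\Phi$ are divided in the same way. For $S\subseteq\{1,\dots,D\}$, $\mathbf u[S]$ and $\Phi[S]$ consist of the blocks indexed by $S$. The support of a vector is the set of indices of its nonzero blocks, and the vector is block $K$-sparse if there are at most $K$ of them. The support of $\mathbf x$ is $T$. We write $\|\cdot\|$ for the Euclidean norm, $\Phi'$ for the transpose, and $\mathbf P[S]$ for the orthogonal projection onto the range of $\Phi[S]$. Throughout, $K\ge1$ and $1\le L\le D$.

## 3. The algorithm

For an index set $s$, let $\hat{\mathbf x}_s$ minimize $\|\mathbf y-\Phi\mathbf z\|$ over all $\mathbf z$ supported in $s$, and put $\mathbf r_s=\mathbf y-\Phi\hat{\mathbf x}_s$. The normal equations give $\Phi'[s]\mathbf r_s=\mathbf 0$.

**Algorithm 1** (BMMP [2]).

1. Set $S^0=\{\emptyset\}$.
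2. For $k=1,\dots,K$ and each $s\in S^{k-1}$, choose a set $W_s$ of $L$ indices $i$ with the largest values of $\|\Phi'[i]\mathbf r_s\|$. Let $S^k=\{s\cup\{i\}: s\in S^{k-1},\ i\in W_s\}$.
3. Choose $s^*\in S^K$ with least $\|\mathbf r_{s^*}\|$, and return $\hat{\mathbf x}=\hat{\mathbf x}_{s^*}$.

Ties may be broken arbitrarily. Every candidate has at most $K$ indices.

## 4. Exact reconstruction condition for BMMP

The block restricted isometry constant [10] $\delta=\delta_{K+L}$ is the least $\delta\ge0$ such that

$$(1-\delta)\|\mathbf z\|^2\le\|\Phi\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2\tag{2}$$

for all block $(K+L)$-sparse $\mathbf z$. Equivalently, the eigenvalues of the symmetric matrix $I-\Phi'[U]\Phi[U]$ lie in $[-\delta,\delta]$ whenever $|U|\le K+L$. Hence

$$\|(\mathbf u-\Phi'\Phi\mathbf u)[U]\|\le\delta\|\mathbf u\|\qquad\text{if }\mathbf u\text{ is supported in }U\text{ and }|U|\le K+L.\tag{3}$$

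Put $\rho=\delta\sqrt{1+K/L}$, so that the condition $\delta_{K+L}<\sqrt{L/(K+L)}$ reads $\rho<1$.

**Lemma 1.** *Suppose $\rho<1$. Let $A$ and $W$ be disjoint, with $|A|\le K$ and $|W|\le L$. Let $\mathbf u$ be supported in $A$, and put $\mathbf g=\Phi'\Phi\mathbf u$. If $L\|\mathbf g[A]\|^2\le K\|\mathbf g[W]\|^2$, then $\mathbf u=\mathbf 0$.*

*Proof:* Use in turn the triangle inequality, the hypothesis together with $\mathbf u[W]=\mathbf 0$, the Cauchy–Schwarz inequality in $\mathbb R^2$, and Eq.(3):

$$\begin{aligned}
\|\mathbf u\|&\le\|(\mathbf u-\mathbf g)[A]\|+\|\mathbf g[A]\|\\
&\le\|(\mathbf u-\mathbf g)[A]\|+\sqrt{K/L}\,\|(\mathbf u-\mathbf g)[W]\|\\
&\le\sqrt{1+K/L}\,\|(\mathbf u-\mathbf g)[A\cup W]\|\ \le\ \rho\|\mathbf u\|.
\end{aligned}\tag{4}$$

Since $\rho<1$, we get $\mathbf u=\mathbf 0$. □

The main theorem of [2] now follows.

**Theorem 1.** *If $\delta_{K+L}<\sqrt{L/(K+L)}$, then for every block $K$-sparse $\mathbf x$, Algorithm 1 applied to $\mathbf y=\Phi\mathbf x$ returns $\hat{\mathbf x}=\mathbf x$.*

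*Proof:* *The search reaches $T$.* Let $s\subsetneq T$ be a candidate, and put $m=|T\setminus s|\le K$ and $\mathbf g=\Phi'\mathbf r_s$. Suppose that $W_s$ misses $T\setminus s$. Then each of the $m$ blocks of $\mathbf g$ in $T\setminus s$ is no larger in norm than each of the $L$ blocks in $W_s$. As $\mathbf g[s]=\mathbf 0$, this gives

$$L\|\mathbf g[T]\|^2\le m\|\mathbf g[W_s\setminus T]\|^2.\tag{5}$$

But $\mathbf r_s=\Phi\mathbf u$, where $\mathbf u=\mathbf x-\hat{\mathbf x}_s$ is supported in $T$ and is nonzero on $T\setminus s$. This contradicts Lemma 1. So $s$ has a child inside $T$ with one more index. By induction $T\in S^{|T|}$, and therefore some member of $S^K$ contains $T$. Its residual is zero, so $\Phi\hat{\mathbf x}=\Phi\mathbf x$.

*The output is $\mathbf x$.* Suppose that the null vector $\mathbf x-\hat{\mathbf x}$ is nonzero. It has at most $2K$ nonzero blocks, and by Eq.(2) it has more than $K+L$. Write it as $\mathbf u-\mathbf v$, where $\mathbf u$ and $\mathbf v$ have disjoint supports $A$ and $B$ of size at most $K$. Both supports then have size greater than $L$. Put $\mathbf g=\Phi'\Phi\mathbf u=\Phi'\Phi\mathbf v$, and assume by symmetry that $\|\mathbf g[A]\|\le\|\mathbf g[B]\|$. If $W$ indexes the $L$ largest blocks of $\mathbf g$ in $B$, then

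$$L\|\mathbf g[A]\|^2\le L\|\mathbf g[B]\|^2\le K\|\mathbf g[W]\|^2.$$

Lemma 1 gives $\mathbf u=\mathbf 0$, a contradiction. □

**Remark 1.** Taking $L=1$ gives the noiseless condition of [4] for block OMP, $d=1$ gives that of [6] for MMP, and $L=d=1$ gives that of [3] for OMP. For $L=1$ there is only one candidate, so the second half of the proof is unnecessary.

**Remark 2.** Eqs.(4) and (5) replace Eqs.(8)–(20) of [2]. The mixed norms and the isometry lemma for projected matrices used there are not needed.

We turn to noisy measurements. The search is handled by Eq.(4) with one extra term. The final choice needs an isometry bound of order $2K$, which we obtain by the averaging used for the square root lifting inequality (see [11]).

**Lemma 2.** *Every block $2K$-sparse $\mathbf h$ satisfies $\big|\|\Phi\mathbf h\|^2-\|\mathbf h\|^2\big|\le\rho\|\mathbf h\|^2$.*

*Proof:* For $L\ge K$ this follows from Eq.(2), so let $L<K$. Write $\mathbf h=\mathbf u+\mathbf v$ with disjoint supports $A,B$ of size at most $K$. Put $\mathbf f=\Phi'\Phi\mathbf u-\mathbf u$, and let $W$ index the $\min(L,|B|)$ largest blocks of $\mathbf f$ in $B$. Then $\|\mathbf f[B]\|\le\sqrt{K/L}\,\|\mathbf f[W]\|$. By Cauchy–Schwarz and Eq.(3),

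$$|\langle\mathbf h,\mathbf f\rangle|\le\|\mathbf u\|\|\mathbf f[A]\|+\sqrt{K/L}\,\|\mathbf v\|\|\mathbf f[W]\|\le\delta\|\mathbf u\|\sqrt{\|\mathbf u\|^2+(K/L)\|\mathbf v\|^2}.$$

Add the same bound with $\mathbf u$ and $\mathbf v$ exchanged. One more use of Cauchy–Schwarz gives $|\langle\mathbf h,\Phi'\Phi\mathbf h-\mathbf h\rangle|\le\delta\sqrt{1+K/L}\,\|\mathbf h\|^2$. □

**Theorem 2.** *Let $\mathbf y=\Phi\mathbf x+\mathbf e$, where $\mathbf x\ne\mathbf 0$ is block $K$-sparse. Suppose that $\delta=\delta_{K+L}<\sqrt{L/(K+L)}$ and*

$$\mu:=\min_{i\in T}\|\mathbf x[i]\|\ \ge\ \frac{\sqrt{2(1+\delta)}}{1-\rho}\,\|\mathbf e\|,\tag{6}$$

*with strict inequality if $\delta=0$. Then the set $s^*$ returned by Algorithm 1 contains $T$. In particular, $s^*=T$ if $|T|=K$.*

*Proof:* By Theorem 1 we may assume $\mathbf e\neq\mathbf 0$.

*The search reaches $T$.* Take $s\subsetneq T$, $m$ and $\mathbf g=\Phi'\mathbf r_s$ as before, and suppose that $W_s$ misses $T\setminus s$. Then Eq.(5) holds. Now $\mathbf r_s=\Phi\mathbf u+\tilde{\mathbf e}$, where $\tilde{\mathbf e}=\mathbf e-\mathbf P[s]\mathbf e$, and $\mathbf u$ is supported in $T$ and agrees with $\mathbf x$ on $T\setminus s$. Thus $\|\tilde{\mathbf e}\|\le\|\mathbf e\|$ and $\|\mathbf u\|\ge\sqrt m\,\mu$.

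Put $U=T\cup W_s$. By Eq.(2), $\Phi'[U]$ has operator norm at most $\sqrt{1+\delta}$. The first three steps of Eq.(4), with $m$ in place of $K$, followed by Eq.(3), give

$$\|\mathbf u\|\le\sqrt{1+m/L}\,\|(\mathbf u-\mathbf g)[U]\|\le\sqrt{1+m/L}\,\big(\delta\|\mathbf u\|+\sqrt{1+\delta}\,\|\mathbf e\|\big).\tag{7}$$

Therefore

$$(1-\rho)\mu\le\sqrt{(1/m+1/L)(1+\delta)}\,\|\mathbf e\|\le\sqrt{2(1+\delta)}\,\|\mathbf e\|.$$

This is a contradiction if Eq.(6) is strict.

If Eq.(6) is an equality, then $\delta>0$ and both inequalities in Eq.(7) are equalities. Put $E=I-\Phi'[U]\Phi[U]$. Equality in the second means that $E^2\mathbf u[U]=\delta^2\mathbf u[U]$, that $\Phi'[U]\tilde{\mathbf e}$ is an eigenvector of $E$, and that $E\mathbf u[U]$ is a nonzero multiple of this eigenvector. Hence $\mathbf u[U]$ is a multiple of it too. So $(\mathbf u-\mathbf g)[U]=E\mathbf u[U]-\Phi'[U]\tilde{\mathbf e}$ vanishes outside $T$, and Eq.(5) gives $\mathbf g[U]=\mathbf 0$. The first inequality in Eq.(7) is then strict, again a contradiction.

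As in Theorem 1, it follows that some member of $S^K$ contains $T$.

*The output contains $T$.* Put $V=T\cup s^*$, so that $|V|\le2K$. Let $\mathbf w=\hat{\mathbf x}_V$ and $\mathbf n=\mathbf w-\mathbf x$. Since $\Phi\mathbf n=\mathbf P[V]\mathbf e$, Lemma 2 gives $\sqrt{1-\rho}\,\|\mathbf n\|\le\|\mathbf e\|$.

Let $\mathbf z$ agree with $\mathbf w$ on $T$ and vanish elsewhere. Some final candidate contains $T$, so $\|\mathbf y-\Phi\hat{\mathbf x}\|\le\|\mathbf y-\Phi\mathbf z\|$. As $\mathbf y-\Phi\mathbf w$ is orthogonal to the range of $\Phi[V]$, this says that $\|\Phi(\mathbf w-\hat{\mathbf x})\|\le\|\Phi(\mathbf w-\mathbf z)\|$. By Lemma 2,

$$\sqrt{1-\rho}\,\|\mathbf w[T\setminus s^*]\|\le\sqrt{1+\rho}\,\|\mathbf n[s^*\setminus T]\|.$$

If $T\setminus s^*$ were nonempty, the triangle and Cauchy–Schwarz inequalities would give

$$\mu\le\|\mathbf x[T\setminus s^*]\|\le\|\mathbf n[T\setminus s^*]\|+\sqrt{\frac{1+\rho}{1-\rho}}\,\|\mathbf n[s^*\setminus T]\|\le\sqrt{\frac{2}{1-\rho}}\,\|\mathbf n\|\le\frac{\sqrt2\,\|\mathbf e\|}{1-\rho}.$$

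This contradicts Eq.(6), both when $\delta>0$ and when $\delta=0$ and the inequality is strict. □

**Remark 3.** Eq.(6) is the condition of [2, Theorem 2], whose assumption of unit-norm columns is not needed. The isometry parameter in [2] is taken in $(0,1)$. At $\delta=0$ strictness cannot be dropped: for $K=L=d=1$, $\Phi=I_2$, $\mathbf x=(2,0)'$ and $\mathbf e=(-1,1)'$, Eq.(6) is an equality and the two indices tie.

## 5. A numerical example

The following variant of the examples in [3, 5] shows that nothing is lost in Eq.(4). Take $d=1$, $N=K+L$, and a matrix $\Phi$ with

$$\Phi'\Phi=I+\frac1{K+L}\begin{pmatrix}-L\,I_K&J\\J'&L\,I_L\end{pmatrix},$$

where $J$ is the $K\times L$ matrix of ones. The eigenvalues of the block matrix are $\pm\sqrt{L(K+L)}$ and possibly $\pm L$. So such a $\Phi$ exists, and $\delta_{K+L}=\sqrt{L/(K+L)}$, that is, $\rho=1$.

Let $\mathbf x$ equal $1$ on the first $K$ coordinates and $0$ on the last $L$. Every entry of $\Phi'\Phi\mathbf x$ equals $K/(K+L)$. With $\mathbf u=\mathbf x$, $A=T$ and $W$ the last $L$ indices, every step of Eq.(4) is an equality. BMMP may choose $W$ in its first iteration, and then no final candidate contains $T$.

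## 6. Conclusion

For unpruned BMMP, exact reconstruction of block $K$-sparse signals from noiseless data under $\delta_{K+L}<\sqrt{L/(K+L)}$ follows from the single chain in Eq.(4). That chain shows both that the tree reaches the true support and that the returned vector is the true signal. With noise, the same chain and an isometry bound of order $2K$ show that, under the hypotheses of Theorem 2, the returned set contains the true support.

## References

[1] Kwon S, Wang J, Shim B. Multipath matching pursuit. IEEE Transactions on Information Theory, 2014, 60(5): 2986-3001.

[2] Zhou J, Zhang P. Block multipath matching pursuit. In: Fuzzy Systems and Data Mining IX. IOS Press, 2023. doi:10.3233/FAIA231072.

[3] Mo Q. A sharp restricted isometry constant bound of orthogonal matching pursuit. arXiv:1501.01708, 2015.

[4] Wen J, Zhou Z, Liu Z, Lai M J, Tang X. Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit. Applied and Computational Harmonic Analysis, 2019, 47(3): 948-974.

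[5] Chen W, Ge H. A sharp recovery condition for block sparse signals by block orthogonal multi-matching pursuit. Science China Mathematics, 2017, 60(7): 1325-1340.

[6] Li H, Wang J, Yuan X. On the fundamental limit of multipath matching pursuit. IEEE Journal of Selected Topics in Signal Processing, 2018, 12(5): 916-927.

[7] Li H, Wen J. A new analysis for support recovery with block orthogonal matching pursuit. arXiv:1811.02152, 2018.

[8] Davenport M A, Wakin M B. Analysis of orthogonal matching pursuit using the restricted isometry property. IEEE Transactions on Information Theory, 2010, 56(9): 4395-4401.

[9] Foucart S. Hard thresholding pursuit: an algorithm for compressive sensing. SIAM Journal on Numerical Analysis, 2011, 49(6): 2543-2563.

[10] Eldar Y C, Mishali M. Robust recovery of signals from a structured union of subspaces. IEEE Transactions on Information Theory, 2009, 55(11): 5302-5316.

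[11] Cai T T, Wang L, Xu G. New bounds for restricted isometry constants. arXiv:0911.1564, 2009.
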